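# The heavy tail of minimal contradictions in random 2-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\xi$ be the number of minimally unsatisfiable subformulae of a uniformly random 2-CNF with $n$ variables and $m$ clauses. For $m=n+\mu n^{2/3}$ with $\mu$ fixed, we prove that $\mathbb P(\xi\ge t)=t^{-1+o(1)}$ whenever $1\ll\log t\ll n$. The mean of $\xi$ has an explicit finite limit if $\mu<-2^{-1/3}$, and tends to infinity otherwise. Higher moments explode before the critical window is reached. If $m/n\to c>0$, then $\mathbb E\,\xi(\xi-1)$ has order $n^{-2}$ for $c<c_2$ and is exponentially large for $c>c_2$, where $c_2=0.965\ldots$ is explicit. For $0<\sigma\le1$, the moment of order $1+\sigma$ explodes at density $1-\Theta(\sigma^2)$. Consequently, for $c>c_2$, truncating Dovgal's inclusion-exclusion series for the probability of satisfiability at any fixed order $j\ge2$ gives an exponentially large error.

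**keywords.** 2-SAT, minimal unsatisfiability, contradictory component, critical window, heavy tails, inclusion-exclusion

## 1 Introduction

### 1.1 Phase transitions and the sieve

Bollobás, Borgs, Chayes, Kim and Wilson [4] showed that a random 2-CNF becomes unsatisfiable in the window $m=n(1+\mu n^{-1/3})$. Kim [8] proved that just below this window the probability of unsatisfiability is asymptotic to $1/(16|\mu|^3)$.

Dovgal [6] explained this constant through *minimal contradictory components*, that is, minimally unsatisfiable subformulae. If $\xi$ is their number, then [6, Lemma 2]
$$
\mathbb P(F\text{ is satisfiable})=1-\mathbb E\,\xi+\frac1{2!}\mathbb E\,\xi(\xi-1)-\cdots. \tag{1.1}
$$
It is asserted in [6, Sections 2.2 and 4.1] that the terms after $\mathbb E\,\xi$ are negligible when $\mu\to-\infty$ with $|\mu|\le n^{1/12}$. Section 5 of that paper asks whether the method can be carried into the window.

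We determine how far the method can go. Its first term converges in a part of the window, which ends at $\mu=-2^{-1/3}$. Its second term is negligible only up to density $0.965\ldots$, so the assertion above is false throughout its stated range. This does not contradict the conclusions of [6] about probabilities. The large moments come from rare components of large excess, which an expansion at fixed excess does not see.

Later work took a different route. Dovgal, de Panafieu and Ravelomanana [7] enumerated satisfiable formulae exactly, and Ravelomanana [11] obtained the limiting probability of satisfiability in the window. He also proved an exponential tail bound for the excess of the pure literal core. Combined with (1.2) below, this gives $\mathbb P(\xi\ge t)=O(t^{-\varepsilon})$ in the window for some unspecified $\varepsilon>0$. We find the exact exponent, for which we know of no earlier result.

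Our proofs use the classification of minimally unsatisfiable 2-CNFs by Abbasizanjani and Kullmann [1]. Section 3 adapts Coulson's approach [5] to large strong components of critical digraphs. Coulson also observed that the expected number of strongly connected subgraphs blows up at criticality. The gap between mean and typical numbers of long cycles in random graphs is discussed in [9]. The comparison of planted and unplanted formulae is a standard device, see [2].

### 1.2 Definitions

Literals are *strictly distinct* if their variables are distinct. A *formula* is a set of clauses, each consisting of two strictly distinct literals. There are $N=2n(n-1)$ possible clauses. The formula $F_{n,m}$ is a uniformly random set of $m$ of them, and $F_{n,p}$ contains each independently with probability $p$. We define $\mu$ by $m/n=1+\mu n^{-1/3}$ or by $2np=1+\mu n^{-1/3}$, according to the model. We write $a\ll b$ for $a=o(b)$, and $(n)_\ell$ for the falling factorial.

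The *excess* of a formula $H$ is $|H|-|V(H)|$, where $V(H)$ is its set of variables. The set of clauses of $F$ with both variables in $U$ is denoted by $F[U]$. A *MUS* is an unsatisfiable formula whose proper subformulae are all satisfiable, and $\xi(F)$ is the number of MUSs contained in $F$.

The *implication digraph* has arcs $\bar x\to y$ and $\bar y\to x$ for each clause $(x\lor y)$. A *contradictory component* is a strong component containing two complementary literals. It consists of all literals over some set $U$ of variables, and we identify it with $F[U]$. A formula is unsatisfiable exactly when it has such a component [3].

We also regard a formula as a multigraph on its variables, with one edge per clause. A formula is *full* if each of its variables occurs with both signs. A *branch variable* has degree at least 3, and a *bare cycle* is a connected component with all degrees equal to 2. Cutting a full formula without bare cycles at its branch variables splits it into paths, called *threads*.

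If such a formula $H$ has excess $r$, then $\sum_v(\deg v-2)=2r$. Hence the degrees of its branch variables sum to at most $6r$, and it has at most $3r$ threads. Every MUS in $H$ is full, and so is a union of threads. Therefore
$$
\xi(H)\le 8^r. \tag{1.2}
$$

### 1.3 Structure of the paper

Section 2 represents MUSs as necklaces and counts them. Section 3 bounds the contradictory component that forms around a planted MUS. The main results are in Section 4. Theorem 1 gives the mean of $\xi$ in the window. Theorem 2 gives its tail, with a second-order term that changes sign at $\mu=-2^{-1/3}$. Theorem 3 treats moments of order between 1 and 2, and Theorem 4 finds the exact threshold for the second moment. Section 5 lists open problems.

## 2 Necklace representation of minimal contradictions

### 2.1 Necklaces

For a sequence $C$ of literals, $\overline C$ denotes the reversed sequence with all literals negated.

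**Definition 1.** A *necklace* of order $k$ is a tuple $\mathbf s=(C_1,A_1,B_1,\dots,C_k,A_k,B_k)$ of sequences of literals, all literals being strictly distinct. Each $C_i$ is nonempty. If $k=1$, then $A_1$ and $B_1$ are nonempty too. The triple $(C_i,A_i,B_i)$ is the $i$th *bead*. The *length* of a bead or necklace is its number of literals.

Put $C_{k+1}=\overline{C_1}$. The formula $M(\mathbf s)$ consists of the clauses $(\bar x\lor y)$ such that $y$ immediately follows $x$ in one of the cyclic sequences $C_iA_iC_{i+1}B_i$, $1\le i\le k$.

A necklace of order $k$ and length $\ell$ gives a formula with $\ell$ variables and $\ell+k$ clauses, whose implication digraph is strongly connected.

**Lemma 1** ([1, Theorem 6.25 and Sections 9.1–9.2]). *A formula is a MUS of excess $k$ if and only if it equals $M(\mathbf s)$ for a necklace $\mathbf s$ of order $k\ge1$.*

In the language of [1], the MUSs of excess $k\ge2$ arise from $v_1\leftrightarrow\cdots\leftrightarrow v_k\leftrightarrow\bar v_1$ by splitting vertices and arcs. The vertex $v_i$ becomes $C_i$, and the two arcs between $v_i$ and its successor are subdivided by $A_i$ and $B_i$. The case $k=1$ covers the families of excess one without unit clauses.

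**Lemma 2.** *A MUS of excess $k$ comes from exactly $g_k$ necklaces, where $g_1=8$ and $g_k=4k$ for $k\ge2$. The number of MUSs with excess $k$ and $\ell$ variables is $2^\ell(n)_\ell\,a_{k,\ell}$, where*
$$
\sum_\ell a_{1,\ell}z^\ell=\frac{z^3}{8(1-z)^3},\qquad
\sum_\ell a_{k,\ell}z^\ell=\frac1{4k}\left(\frac z{(1-z)^3}\right)^k\quad(k\ge2). \tag{2.1}
$$

*Proof.* The $2k$ paths $C_i,\overline{C_i}$ can be recognised in the implication digraph. Each runs from a vertex of in-degree 2 to the next vertex of out-degree 2, possibly the same vertex.

For $k\ge2$ these paths are arranged in a ring, with complementary paths opposite each other. A necklace amounts to choosing one of them as $C_1$ and one of its two neighbours as $C_2$. For $k=1$ there are two choices of $C_1$, after which $A_1$ and $B_1$ may each be complemented. Formula (2.1) counts the possible lengths of the $3k$ sequences, divided by $g_k$. ∎

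### 2.2 A growing random necklace

Let $\zeta\in(0,1)$ solve $(1-\zeta)^3=p\zeta$, and put
$$
\omega_\ell=(n)_\ell\,(2p/\zeta)^\ell .
$$
We have $-\log\zeta=p^{1/3}+O(p^{2/3})$. Thus, for $|\mu|\ll n^{1/3}$ and $\ell\le n/2$,
$$
\log\omega_\ell=(\mu+2^{-1/3})\,\ell n^{-1/3}+O\big((1+\mu^2)\ell n^{-2/3}+\ell^2/n\big). \tag{2.2}
$$

Choose all the numbers $|C_i|-1$, $|A_i|$, $|B_i|$, $i\ge1$, independently, each taking the value $j\ge0$ with probability $(1-\zeta)\zeta^j$. A given triple of lengths with sum $s$ then has probability $p\zeta^s$. Let $L_k$ be the total length of the first $k$ beads. By Lemma 2, the expected number of MUSs of $F_{n,p}$ with excess $k$ and $\ell$ variables satisfies
$$
W_{k,\ell}:=(n)_\ell(2p)^\ell p^ka_{k,\ell}\le\omega_\ell\,\mathbb P(L_k=\ell). \tag{2.3}
$$
Since $\mathbb E\,\zeta^{L_1}=\zeta/(1+\zeta)^3<1/6$, we also have
$$
\mathbb P(L_k\le w)\le\zeta^{-w}6^{-k}. \tag{2.4}
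$$

Fill the beads from a uniformly random ordering of the variables, with independent uniform signs. For $k\ge2$ and $L_k\le n$, the first $k$ beads form a necklace $\mathbf s_k$. Let $F=F_{n,p}$ be independent of this construction, and set
$$
M_k=M(\mathbf s_k),\qquad G_k=F\cup M_k.
$$
A given necklace $\mathbf s$ of order $k$ and length $\ell$ has probability $p^{\ell+k}/\omega_\ell$. Therefore, for every formula $G\supseteq M(\mathbf s)$,
$$
\mathbb P(\mathbf s_k=\mathbf s,\ G_k=G)=\mathbb P(F=G)/\omega_\ell . \tag{2.5}
$$

## 3 Generating functions and exploration techniques

In this section $F=F_{n,p}$, and $R(u)=u^{3/2}n^{-1/2}$.

### 3.1 The closure of a set of variables

**Definition 2.** The *closure* $\operatorname{cl}S$ of a set $S$ of variables consists of the variables both of whose literals are reachable from literals over $S$. Paths of length zero are allowed. The set $S$ is *closed* if $\operatorname{cl}S=S$. We put
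$$
X(S)=|F[\operatorname{cl}S]|-|\operatorname{cl}S\setminus S|.
$$

Closures are closed, and so are the variable sets of contradictory components. Whether $U$ is closed does not depend on $F[U]$.

A literal is over $\operatorname{cl}S$ exactly when it lies on a directed walk that starts and ends over $S$. So, in $F[\operatorname{cl}S]$, each variable outside $S$ occurs with both signs and is connected to $S$. Counting degrees shows that at most $2X(S)$ variables of $S$ occur in $F[\operatorname{cl}S]$. It also shows that adding clauses to $F$ cannot decrease $X(S)$, because each variable that enters the closure has degree at least 2 there.

Let $M$ be a MUS with variable set $S$ and excess $k$. The contradictory component of $F\cup M$ containing $M$ is $F[\operatorname{cl}S]\cup M$, and its excess is at most $X(S)+k$. All other contradictory components of $F\cup M$ are components of $F$. Each MUS lies in a single component, so (1.2) gives
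$$
\xi(F\cup M)\le 8^{X(S)+k}+\xi(F). \tag{3.1}
$$

### 3.2 Counting extensions

Let $|S|=\ell\ge0$ and $r\ge1$. An *extension of $S$ of type $(v,r)$* is a formula with $v+r$ clauses and exactly $v$ variables outside $S$, such that each of these variables occurs with both signs and no bare cycle is disjoint from $S$.

**Lemma 3.** *For every $z>0$, the expected number of extensions of $S$ of type $(v,r)$ in $F$ is at most*
$$
\sqrt{3r}\,(2np)^v(2p)^r(v+r)^{r-1}z^{-2r}\exp\big(z(1+z)(v+2\ell)\big).
$$

*Proof.* We use a kernel pairing argument, as in [5, 10]. Put $h=v+r$. Choose the new variables, in at most $n^v/v!$ ways, and the number $d_x$ of occurrences of each literal $x$. Each extension arises from $\prod d_x!$ pairings of these occurrences.

At most $2r$ new variables have degree greater than 2. Suppressing the other new variables leaves a pairing with $g$ pairs, where $1\le g\le3r$. Reinsert the suppressed variables one at a time, choosing a pair and an orientation for each. This shows that the number of relevant pairings is at most
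$$
(2g-1)!!\prod_{i=g}^{h-1}2i=2^h(h-1)!\,g\binom{2g}g4^{-g}\le2^h(h-1)!\sqrt{3r}.
$$
The sum of $1/\prod d_x!$ over all degree sequences is at most $z^{-2h}(e^z-1)^{2v}e^{2\ell z}$. Multiply these bounds by $p^h$, and use $e^z-1\le ze^{z/2+z^2/24}$ and $(h-1)!/v!\le h^{r-1}$. ∎

### 3.3 The probability of being closed

**Lemma 4.** *If $|U|=u$ and $1+|\mu|^3\ll R(u)\ll n$, then*
$$
\mathbb P(U\text{ is closed})\le\exp\big(-(\sqrt{32/27}+o(1))R(u)\big).
$$

*Proof.* Put $\varepsilon=\sqrt{u/n}$, $R=R(u)=\varepsilon^3n$ and $q=1-(1-p)^2$. Then $\varepsilon\to0$ and $nq=1+o(\varepsilon)$.

Initially the $2u$ literals over $U$ are *active* and all other variables are *fresh*. At each step, take an active literal $x$. For each fresh variable $v$, test the clauses $(\bar x\lor v)$ and $(\bar x\lor\bar v)$. If at least one is present, activate one literal of $v$ implied in this way, and declare $v$ no longer fresh. Then deactivate $x$.

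Let $Y_i$ be the number of active literals after $i$ steps, and let $\tau\le2n$ be its first zero. Given the past, $Y_{i+1}-Y_i+1$ is binomial with success probability $q$ and at least $n-i-Y_i$ trials.

Suppose that $x$ and $x'$ are active at the same time and are not both over $U$. The clause $(\bar x\lor\bar x')$ is never tested, and it must be absent if $U$ is closed. There are at least $\sum_{i<\tau}(Y_i-1)-2u^2$ such clauses. Since $p(2n+2u^2)=o(R)$,
$$
\mathbb P(U\text{ is closed})\le e^{o(R)}\,\mathbb E\exp\Big(-p\sum_{i<\tau}Y_i\Big). \tag{3.2}
$$

Set $\beta=\sqrt{8/3}$ and $T=\lfloor\beta\varepsilon n\rfloor$, and define
$$
\theta_i=p(1-qT)(T-i),\qquad Z_i=\exp\Big(-\theta_iY_i-p\sum_{j<i}Y_j\Big).
$$
For $i<\min(\tau,T)$ and $\theta=\theta_{i+1}$, the conditional mean of $Z_{i+1}/Z_i$ is at most
$$
\exp\big(\theta-q(n-i-Y_i)(1-e^{-\theta})-pqTY_i\big).
$$
As $\theta-\theta^2/2\le1-e^{-\theta}\le pT$, this is at most $e^{\gamma_i}$, where
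$$
\gamma_i=\theta(|1-nq|+qi)+nq\theta^2/2\ge0.
$$
We have $\sum_{i<T}\gamma_i\sim(\frac1{12}+\frac1{24})T^3/n^2\sim\beta^3R/8$ and $\theta_0Y_0\sim\beta R$. At time $\min(\tau,T)$ the product $\theta_iY_i$ vanishes. By optional stopping, the expectation in (3.2) is at most $\exp(-(\beta-\beta^3/8+o(1))R)$. Finally, $\beta-\beta^3/8=\sqrt{32/27}$. ∎

A cruder argument excludes components of linear size.

**Lemma 5.** *For every $\delta>0$ there is $\eta>0$ with the following property. If $n\ge1/\eta$, $2np\le1+\eta$ and $|S|\le\eta n$, then with probability at least $1-e^{-\eta n}$, neither $F[\operatorname{cl}S]$ nor any contradictory component has more than $\delta n$ clauses.*

*Proof.* By monotonicity and Chernoff's bound, it suffices to consider $F_{n,m}$ with $m=\lceil(1+2\eta)n\rceil$. Let $I(x)$ be the set of literals that imply $x$, including $x$. Call $x$ *tame* if $I(x)$ has at most $J$ elements, spans no directed cycle, and uses only variables outside $S$ of degree at most $J$. Let $\Sigma$ be the total number of occurrences of tame literals. The formulae in the statement contain no tame literal, so each has at most $2m-\Sigma$ clauses.

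Locally, $I(x)$ converges to a Galton–Watson tree with Poisson$(1+2\eta)$ offspring, and the degrees are tight. For $\eta=0$ this tree is almost surely finite. By symmetry we may take $S$ uniformly random when computing $\mathbb E\Sigma$, and it then meets a given set of $J$ variables with probability at most $J\eta$. Choosing first $J$ large and then $\eta$ small gives $\mathbb E(2m-\Sigma)\le\delta n/2$ for large $n$.

Replacing a clause affects only tame literals joined to the old or new clause by a path of at most $J$ variables, each of degree at most $J$. So it changes $\Sigma$ by at most a constant depending on $J$. Azuma's inequality gives an exponentially small failure probability. Decreasing $\eta$ if necessary completes the proof. ∎

### 3.4 Tail bounds for components and closures

**Lemma 6.** *There is an absolute constant $\delta_0\in(0,1)$ such that the following holds. Suppose that $(1+|\mu|^3)/\delta_0\le R(w)\le\delta_0n$ and $|S|\le w/100$. Then each of these events has probability at most $e^{-R(w)/25}$:*

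*(a) some contradictory component of $F$ has more than $w$ variables;*

*(b) $X(S)>200R(w)$.*

*Proof.* Choose a small absolute constant $\delta$, and then a much smaller $\delta_0$. For (a), take $S=\varnothing$. The exceptional event of Lemma 5 has probability at most $e^{-R(w)}$. Outside it, either event yields a closed set $U\supseteq S$ of size $u=|S|+v$ such that $F[U]$ is an extension of type $(v,r)$ with $v+r\le\delta n$. Moreover, $u>w$ or $r>200R(w)$.

Put $u'=\max(u,w)$, and apply Lemma 3 with $z=1.01\sqrt{2p(u'+r)}\le2\sqrt\delta$. The expected number of extensions of type $(v,r)$ is at most
$$
\frac{\sqrt{3r}}{u'}\,1.01^{-2r}e^Q,\qquad Q=u'\big(|\mu|n^{-1/3}+1.01z(1+z)\big).
$$
If $r\le u'/100$, then $Q\le1.03R(u')$, because $1.01^{5/2}<1.026$ and $u'|\mu|n^{-1/3}\le\delta_0^{1/3}R(u')$. If $r>u'/100$, then $Q\le r\log1.01$, because $z$ and $|\mu|n^{-1/3}$ are small. In both cases the expected number is at most
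$$
\frac{\sqrt{3r}}{u'}\,1.01^{-r}e^{1.03R(u')}.
$$

The terms with $u\le w$ and $r>200R(w)$ sum to $O(e^{-0.9R(w)})$.

For $u>w$ we also use that $U$ is closed, an event independent of $F[U]$. Since $\sqrt{32/27}>1.088$, Lemma 4 bounds its probability by $e^{-1.08R(u)}$ when $\delta$ and $\delta_0$ are small enough. These terms sum to
$$
O\Big(\sum_{u>w}u^{-1}e^{-R(u)/20}\Big)=O(e^{-R(w)/20}).
$$
The lemma follows because $R(w)\ge1/\delta_0$ is large. ∎

## 4 Asymptotics of the number of minimal contradictions

In all statements of this section, $\xi=\xi(F_{n,m})$. We write $\pi(h)=(m)_h/(N)_h\le(m/N)^h$ for the probability that $F_{n,m}$ contains $h$ given clauses.

### 4.1 The mean inside the window

**Theorem 1.** *Let $m=n+(\mu+o(1))n^{2/3}$ with $\mu\in\mathbb R$ fixed. If $\mu<-2^{-1/3}$, then*
$$
\mathbb E\,\xi\longrightarrow-\frac14\log\Big(1-\frac1{2|\mu|^3}\Big)-\frac1{16|\mu|^3}.
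$$
*If $\mu\ge-2^{-1/3}$, then $\mathbb E\,\xi\to\infty$.*

*Proof.* By Lemma 2, $\mathbb E\,\xi=\sum_{k,\ell}2^\ell(n)_\ell\,a_{k,\ell}\,\pi(\ell+k)$. For fixed $k$ and $\ell\sim xn^{1/3}$, the summand is asymptotic to
$$
n^{-1/3}\,\frac{2^{-k}}{g_k}\,\frac{x^{3k-1}e^{\mu x}}{(3k-1)!}.
$$
Fatou's lemma gives $\mathbb E\,\xi\to\infty$ for $\mu\ge0$. For $\mu<0$ it gives
$$
\liminf\mathbb E\,\xi\ge\sum_{k\ge1}g_k^{-1}(2|\mu|^3)^{-k}.
$$
This series diverges if $2|\mu|^3\le1$, and has the stated sum otherwise.

In the latter case, put $p=m/N$ and $z=2np<1$. Then $\mathbb E\,\xi\le\sum a_{k,\ell}p^kz^\ell$. Since $z\to1$ and $pz/(1-z)^3\to1/(2|\mu|^3)$, formula (2.1) gives the matching upper bound. ∎

### 4.2 The tail

**Theorem 2.** *There are absolute constants $0<\kappa_1<\kappa_2$ such that the following holds. Let $\mu=\mu(n)$ and $t=e^y$, where $1+|\mu|^3\ll y\ll n$. Then*
$$
\log\mathbb P(\xi\ge t)=-y+\kappa\,(\mu+2^{-1/3})\,y^{2/3}+O\big(y^{1/2}+y^{7/6}n^{-1/6}\big)
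$$
*for some $\kappa=\kappa(n,m,t)\in[\kappa_1,\kappa_2]$. In particular, $\mathbb P(\xi\ge t)=t^{-1+o(1)}$.*

The error term is $o(y^{2/3})$ when $y\ll n^{1/3}$. For the lower bound, we grow a planted necklace until the number of MUSs passes $t$, and count the ways in which that step can happen.

*Proof.* We first work with $F=F_{n,p}$. Define $w_1$ and $w_2$ by
$$
R(100w_1)=y/1200,\qquad R(w_2)=50y.
$$
Both are constant multiples of $y^{2/3}n^{1/3}$. Let $\omega_-$ and $\omega_+$ be the minimum and maximum of $\omega_\ell$ over $w_1/4\le\ell\le4w_2$. We shall prove that, for large $n$,
$$
e^{-\sqrt y}\,\omega_-\le t\,\mathbb P(\xi(F)\ge t)\le y\,\omega_+ . \tag{4.1}
$$
For $\ell\le4w_2$, the error in (2.2) is $O(y^{4/3}n^{-1/3})$, and $\omega_\ell=e^{o(y)}$. So (4.1) implies the theorem for $F_{n,p}$.

**Upper bound.** By Lemma 6(a),
$$
\mathbb P(F\text{ contains a MUS with more than }w_2\text{ variables})\le t^{-2}. \tag{4.2}
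$$
By (2.4), $\sum_k\mathbb P(L_k\le w_2)=O(y^{2/3})$. Hence, by (2.3), the expected number of MUSs with at most $w_2$ variables is at most $e^{o(y)}$. Markov's inequality and (4.2) give $\mathbb P(\xi(F)\ge t/4)\le e^{-y+o(y)}$.

Call a MUS *short* if it has at most $w_1$ variables and excess at most $y/6$. Apply (3.1) and Lemma 6(b) with $w=100w_1$. Since $8^{y/3}<t/4$, we obtain
$$
\mathbb P(\xi(F\cup M)\ge t/2)\le e^{-\Omega(y)}\quad\text{uniformly over short }M. \tag{4.3}
$$
Thus $F$ contains at least $t/2$ short MUSs with probability at most
$$
\frac2t\sum_{M\text{ short}}p^{|M|}\,\mathbb P(\xi(F\cup M)\ge t/2)\le t^{-1}e^{-\Omega(y)}.
$$
By (2.3) and (2.4), the expected number of other MUSs with at most $w_2$ variables is at most $O(y^{2/3})\,\omega_++e^{o(y)}6^{-y/6}$. Markov's inequality and (4.2) now give the upper bound in (4.1).

**Lower bound: growing the necklace.** Use the construction of Section 2.2, with
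$$
k_0=\lfloor w_1/(2\mathbb EL_1)\rfloor,\qquad K=\lfloor2w_2/\mathbb EL_1\rfloor .
$$
The mean and standard deviation of $L_1$ have order $n^{1/3}$, so $k_0$ and $K$ have order $y^{2/3}$. Let $S_k=V(M_k)$, and let $\Gamma_k$ be the contradictory component of $G_k$ containing $M_k$. Put $j=\lceil y^{0.4}\rceil$. We claim that, for an absolute constant $b$, the following hold with probability tending to 1.

1. We have $w_1/4\le L_{k_0}\le w_1$ and $w_2<L_K\le4w_2$. Each of the first $K$ beads has length at most $y^{0.01}n^{1/3}$.
2. We have $\xi(G_{k_0})<t\le\xi(G_K)$.
3. For $k_0\le k\le K$, the component $\Gamma_k$ has excess at most $by$, and has more variables than any other contradictory component of $G_k$.
4. For $k_0\le k\le K$, the $k$th bead contains at most $j$ branch variables of $\Gamma_k$.

Property 1 follows from Chebyshev's inequality and the geometric tails of the lengths. We check the others on the event that it holds.

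The first inequality in property 2 follows from (4.3), since $M_{k_0}$ is short. For the second, a formula $G$ with $\xi(G)<t$ contains $M(\mathbf s)$ for at most $4Kt$ necklaces of order $K$. So (2.5) and (4.2) give
$$
\mathbb P\big(\xi(G_K)<t,\ w_2<L_K\le4w_2\big)\le4Kt\cdot t^{-2}/\omega_-\to0.
$$

For property 3, apply Lemma 6(a) with $w=w_1/5$, and Lemma 6(b) with $w=400w_2$ to each $S_k$. The total failure probability is at most $Ke^{-\Omega(y)}$. This also gives $X(S_K)=O(y)$.

For property 4, mark the variables of $S_K$ that occur in $F[\operatorname{cl}S_K]$. There are at most $2X(S_K)=O(y)$ of them. Apart from the two ends of $C_k$, every branch variable of $\Gamma_k$ in the $k$th bead is marked. Given $F$, the set $S_K$ and all the lengths, the order of the variables of $S_K$ is uniform. The number of marks in a bead is therefore hypergeometric with mean $O(y^{0.35})$. It exceeds $j-2$ with probability $o(1/K)$. This proves the claim.

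**Lower bound: the crossing step.** For $k_0<k\le K$, let $E_k$ be the event that properties 1–4 hold and $\xi(G_{k-1})<t\le\xi(G_k)$. By the claim, $\sum_k\mathbb P(E_k)\ge1/2$.

Fix $k$ and a formula $G$. We count the possible values of $\mathbf s_k$ on the event $E_k\cap\{G_k=G\}$. Put
$$
D^+=M_k\setminus M_{k-1},\qquad D^-=M_{k-1}\setminus M_k.
$$
The set $D^+$ consists of three paths and two further clauses. The paths are $C_k$ itself and the two paths through $A_k$ and $B_k$ joining the ends of $C_k$ to those of $\overline{C_1}$. The two clauses attach the ends of $C_k$ to the previous bead. The set $D^-$ consists of the two clauses that attached the same literals of the previous bead to the ends of $\overline{C_1}$.

By property 3, $G$ determines $\Gamma_k$. This component has $O(y)$ threads and $O(y)$ clauses containing a branch variable. The three paths end at branch variables, so by property 4 they form a union of at most $j+3$ threads. The other four clauses use only variables that are equal or adjacent to branch variables of $\Gamma_k$. Hence $(D^+,D^-)$ has at most $y^{O(j)}$ possible values.

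For each possible value, let $G'=(G\setminus D^+)\cup D^-$. On our event, $M_{k-1}\subseteq G'\subseteq G_{k-1}$. Thus $\xi(G')<t$, and there are fewer than $t$ choices for $M_{k-1}$. Each determines $M_k$, which leaves $4k$ choices for $\mathbf s_k$.

Only formulae with $\xi(G)\ge t$ occur. Summing (2.5) over them gives
$$
\frac12\le\sum_k\mathbb P(E_k)\le4K^2y^{O(j)}\,\frac{t\,\mathbb P(\xi(F)\ge t)}{\omega_-}.
$$
Since $j\log y=o(\sqrt y)$, this completes the proof of (4.1).

**Passing to $F_{n,m}$.** Put $p_\pm=(m\pm4\sqrt{ny})/N$. By monotonicity of $\xi$ and Chernoff's bound,
$$
\mathbb P(\xi(F_{n,p_-})\ge t)-t^{-3}\le\mathbb P(\xi(F_{n,m})\ge t)\le\mathbb P(\xi(F_{n,p_+})\ge t)+t^{-3}.
$$
The corresponding parameters are $\mu_\pm=\mu+O(y^{1/2}n^{-1/6})$, and they still satisfy $|\mu_\pm|^3\ll y$. Replacing them by $\mu$ changes the exponent by $O(y^{7/6}n^{-1/6})$. ∎

### 4.3 Moments of order between one and two

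**Theorem 3.** *There are absolute constants $0<\beta_1<\beta_2$ such that the following holds for fixed $\sigma\in(0,1]$ and $m/n\to c>0$. If $c>1-\beta_1\sigma^2$, then $\mathbb E\,\xi^{1+\sigma}\ge e^{\Omega(n)}$. If $c<1-\beta_2\sigma^2$, then $\mathbb E\,\xi^{1+\sigma}=O(1/n)$.*

*Proof.* For the first assertion, put $x=\sigma\sqrt{\beta_1}$, with $\beta_1$ so small that $x<\sigma/200$ and $x^3\le\delta_0$. By monotonicity, we may take $m=\lceil(1-x^2)n\rceil$. Let $\xi'$ count the MUSs of excess 1 with $\lfloor x^2n\rfloor+1$ variables. For large $n$, Lemma 2 gives
$$
\mathbb E\,\xi'\ge e^{o(n)}\big((1-x^2)(1-2x^2)\big)^{x^2n}\ge e^{-4x^4n}.
$$
Comparison with $F_{n,p}$ at $p=1/(2n)$ and Lemma 6(a) give $\mathbb P(\xi'>0)\le2e^{-x^3n/25}$. By Hölder's inequality,
$$
\mathbb E\,\xi^{1+\sigma}\ge\frac{(\mathbb E\,\xi')^{1+\sigma}}{\mathbb P(\xi'>0)^\sigma}\ge\frac12\exp\big(x^3n(\sigma/25-8x)\big)=e^{\Omega(n)}.
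$$

For the second assertion, monotonicity lets us work in $F=F_{n,p}$ with $2np=c'$, where $c<c'<1-\beta_2\sigma^2$. There is an absolute constant $b_1$ such that, for $|S|=\ell$,
$$
\mathbb P(X(S)>i)\le e^{-i/b_1}\qquad\text{whenever }i\ge b_1(1+R(\ell)).
$$
For $i\le7n$, this follows from monotonicity of $X$ and Lemma 6(b) with $\mu=0$ and $R(w)=\delta_0i/200$. For $i>7n$, it follows from $X(S)\le|F|$ and Chernoff's bound. Consequently there are absolute constants $\sigma_0,b_2>0$ such that
$$
\mathbb E\,8^{\sigma X(S)}\le b_2e^{b_2\sigma R(\ell)}\qquad(\sigma\le\sigma_0).
$$

Take $\beta_2\ge\max(\sigma_0^{-2},b_2^2)$. The hypothesis then forces $\sigma\le\sigma_0$. By (3.1),
$$
\mathbb E\,\xi(F)^{1+\sigma}=\sum_Mp^{|M|}\,\mathbb E\,\xi(F\cup M)^\sigma\le\sum_{k,\ell}W_{k,\ell}\big(8^kb_2e^{b_2\sigma R(\ell)}+\mathbb E\,\xi(F)\big).
$$
Here $\mathbb E\,\xi(F)=O(1/n)$ by (2.1). Also,
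$$
b_2\sigma R(\ell)\le\frac{\ell^2}{2n}+\frac{b_2^2\sigma^2\ell}2,\qquad(n)_\ell\le2n^\ell e^{-\ell^2/(2n)}.
$$
So the sum is $O\big(\sum a_{k,\ell}(8p)^kz^\ell\big)$ with $z=c'e^{b_2^2\sigma^2/2}<1$. By (2.1), this is $O(1/n)$. ∎

**Corollary 1.** *Fix $\mu\in\mathbb R$ and $s>0$, and let $m=n+(\mu+o(1))n^{2/3}$. Then $\mathbb E\,\xi^s$ stays bounded if and only if $s<1$, or $s=1$ and $\mu<-2^{-1/3}$.*

*Proof.* Theorems 1 and 3 cover $s\ge1$. For $s<1$, it suffices to have $\mathbb P(\xi\ge t)\le t^{-1+o(1)}$ along every sequence with $n,t\to\infty$. Passing to subsequences, we may assume $\log t=o(n)$ or $\log t=\Omega(n)$. Theorem 2 covers the first case. Markov's inequality covers the second, since (2.3) with $p=m/N$ gives $\mathbb E\,\xi\le e^{O(n^{2/3})}$. ∎

### 4.4 The threshold for the second moment

Write $\psi(x)=x\log x$. For $0<c<1$, let $\Delta_c$ be the set of nonnegative vectors $(\alpha_1,\alpha_2,\alpha_3,d)$ with $h:=\alpha_1+\alpha_2+\alpha_3+2d\le c$. On this set define
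$$
\Phi_c=\sum_{i=1}^3\big(\psi(\alpha_i+d)-\psi(\alpha_i)\big)-2\psi(d)-\psi(1-h+d)+\psi(c)-\psi(c-h)-2h.
$$
This will be the exponential rate for pairs of MUSs with a given overlap. Its stationary points are described by the functions
$$
\lambda(x)=1-x+\frac{x^2(3-2x)}{1-x},\qquad h(x)=\frac{x^2(3-x)}{(1-x)\lambda(x)},\qquad c(x)=\lambda(x)+h(x),
$$
$$
f(x)=\log\frac{\lambda(x)}{1-x}+c(x)\log\frac{c(x)}{\lambda(x)}-2h(x).
$$

**Lemma 7.** *The function $f$ has a unique zero $x_*$ in $(0,0.3]$, and $c_2:=c(x_*)=0.965\ldots$ If $c_2<c<1$, then $\Phi_c$ is positive at some interior point of $\Delta_c$. If $0<c<c_2$, then $\Phi_c<0$ on $\Delta_c\setminus\{0\}$.*

*Proof.* Suppose that the maximum of $\Phi_c$ is positive. On the face $d=0$ we have $\Phi_c=\int_0^h\log((1-u)(c-u))\,du\le0$, so $d>0$ at a maximiser. If one of $\alpha_1,\alpha_2,\alpha_3,c-h$ vanished there, moving a distance $\varepsilon$ towards an interior point would gain order $\varepsilon\log(1/\varepsilon)$. So the maximiser is interior.

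With $z=1-h+d$ and $\lambda=c-h$, the stationarity equations are
$$
\alpha_i=z\lambda(\alpha_i+d),\qquad d^2=z\lambda^2\prod_{i=1}^3(\alpha_i+d).
$$
Put $x=1-z\lambda\in(0,1)$. Then $\alpha_i+d=d/x$ and $d=x^3/((1-x)\lambda)$. Substitution gives $\lambda=\lambda(x)$, $h=h(x)$, $c=c(x)$ and $\Phi_c=f(x)$. The condition $\lambda<1$ forces $x<1-2^{-1/2}<0.3$.

Conversely, every $x\in(0,0.3]$ gives a solution of these equations with $c=c(x)$. Since $\partial\Phi_c/\partial c=\log(c/\lambda)$, stationarity yields
$$
f'(x)=c'(x)\log\big(c(x)/\lambda(x)\big). \tag{4.4}
$$

Next, $c(x)$ is strictly convex on $[0,0.3]$. Indeed, $\lambda''=4+2(1-x)^{-3}>0$. Also $h=A/B$, where $A=3x^2-x^3$ and $B=1-2x+4x^2-2x^3$. On this interval $A'\ge0\ge B'$, so
$$
B^2h''\ge A''B-AB''\ge4.2\cdot0.7-0.243\cdot8>0.
$$

We have $c'(0)=-1$ and $f(0)=0$. By (4.4), $f$ and $c$ first decrease together and then increase together. Direct evaluation gives the following rounded values.

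| $x$ | $f(x)$ | $c(x)$ |
|---|---|---|
| $0.098$ | $-1.22\cdot10^{-5}$ | $0.96501$ |
| $0.1$ | $1.29\cdot10^{-5}$ | $0.96572$ |

Hence $x_*$ is unique, and $f(x)>0$ exactly for $x>x_*$. As $c'(0.098)>0$, we get $0.9650<c_2<0.9658$. The function $c$ increases on $[x_*,0.3]$, and $c(0.3)>1$. So, for $c<1$, the maximum of $\Phi_c$ is positive exactly when $c>c_2$.

Finally, $\Phi_c$ is strictly increasing in $c$ at every nonzero point. This gives the strict inequality for $c<c_2$. ∎

**Theorem 4.** *Let $m/n\to c>0$. If $c<c_2$, then $\mathbb E\,\xi(\xi-1)=\Theta(n^{-2})$. If $c>c_2$, then $\mathbb E\,\xi(\xi-1)\ge e^{\Omega(n)}$.*

*Proof.* By monotonicity we may assume $c<1$. We use Stirling's formula in the uniform forms
$$
2^{an}(an)!=(2n)^{an}e^{n(\psi(a)-a)+o(n)},\qquad
\pi(hn)=(2n)^{-hn}e^{n(\psi(c)-\psi(c-h)-h)+o(n)}. \tag{4.5}
$$

**The case $c>c_2$.** Take an interior point with $\Phi_c>0$, and put $n_i=\lfloor\alpha_in\rfloor$ and $n_0=\lfloor dn\rfloor$. Reserve four variables. Among the others, choose disjoint sets $V_1,V_2,V_3$ of sizes $n_1$, $n_2$, $n_3+n_0$.

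Arrange $V_3$ into an unordered collection of $n_0$ nonempty sequences of literals, identifying each sequence $C$ with $\overline C$. The number of arrangements is
$$
\binom{n_3+n_0-1}{n_0-1}\frac{(n_3+n_0)!}{n_0!}\,2^{n_3}=e^{o(n)}\binom{n_3+n_0}{n_3}^2\,2^{n_3}n_3!.
$$
For $i=1,2$, concatenate these sequences and the single variables of $V_i$, in any order and orientation. This can be done in $2^{n_i+n_0}(n_i+n_0)!$ ways. Use the result as $C_1$ in a necklace of order 1, with one reserved variable for each of $A_1$ and $B_1$. Using different reserved variables for $i=1,2$, we obtain distinct MUSs $M_1,M_2$.

If they share $n_3+j$ clauses, their union has $h_0-j$ clauses, where $h_0=n_1+n_2+n_3+2n_0+6$. Such a pair is constructed at most $4\binom{n_3+j}j\le4n^j$ times, while $\pi(h_0-j)\ge n^j\pi(h_0)$. So $\mathbb E\,\xi(\xi-1)$ is at least $\pi(h_0)/4$ times the number of constructions. By (4.5), this product is $e^{n\Phi_c+o(n)}$.

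**The case $c<c_2$.** Disjoint pairs of MUSs, each with three variables and four clauses, contribute $\Theta(n^{-2})$. For the upper bound, put $p=m/N$ and split the pairs of distinct MUSs $(M_1,M_2)$ into three classes.

*Pairs with at most $\delta n$ clauses in their union.* The union is an extension of $\varnothing$ of some type $(v,r)$, and $r\ge2$. This is clear if $M_1$ and $M_2$ share no variable. Otherwise $M_2\setminus M_1$ contains each new variable at least twice and, by connectivity, an old variable at least once. It therefore has more clauses than new variables.

By (1.2), each union comes from at most $64^r$ pairs. Apply Lemma 3 with a constant $z$ so small that $2np\,e^{z(1+z)}\le\vartheta$ for a constant $\vartheta<1$. For some $b=b(c)$, the contribution is at most
$$
\sum_{r\ge2,\ v+r\le\delta n}\vartheta^v\Big(\frac{b(v+r)}n\Big)^r\le\sum_{v\ge0,\ r\ge2}\vartheta^v\,2^{2-r}\Big(\frac{b(v+r)}n\Big)^2=O(n^{-2}),
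$$
where we have fixed $\delta=1/(2b)$.

*Pairs with a member of excess at least $k_1=\lceil3n/\log n\rceil$.* By (2.1), the expected number of such MUSs is at most $(O(1/n))^{k_1}=e^{-3n+o(n)}$. As $\xi\le2^n$, the contribution is exponentially small.

*All other pairs.* Delete from $M_i$ the at most $6k_1=o(n)$ clauses containing one of its branch variables. What remains is a matching $M_i'$ on the literals over $V(M_i)$, covering all but $o(n)$ of them. In a given formula with $m$ clauses, the deleted clauses can be restored in $e^{o(n)}$ ways.

Define nonnegative parameters by
$$
\alpha_in=|V(M_i)\setminus V(M_{3-i})|\ \ (i=1,2),\qquad\alpha_3n=|M_1'\cap M_2'|,\qquad(\alpha_3+d)n=|V(M_1)\cap V(M_2)|.
$$
Choose the variable sets. Choose the literals covered by common clauses, in $\binom{2(\alpha_3+d)n}{2\alpha_3n}$ ways, and the uncovered literals, in $e^{o(n)}$ ways. It remains to choose three matchings, of sizes $j_3=\alpha_3n$ and $j_i=(\alpha_i+d)n-o(n)$ for $i=1,2$. Each has at most $2^{j_i}j_i!$ choices, and all their clauses are present with probability $\pi(j_1+j_2+j_3)$.

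The powers of $2n$ in (4.5) cancel exactly. The contribution is therefore at most $e^{n\Phi_c+o(n)}$, where $\Phi_c$ is evaluated at a point of $\Delta_c$ within $o(1)$ of our parameters. This point has $h\ge\delta/2$. By Lemma 7 and compactness, $\Phi_c$ is bounded above by a negative constant at all such points. There are polynomially many parameter values, so this class also contributes an exponentially small amount. ∎

**Corollary 2.** *Let $m/n\to c>c_2$ and fix $j\ge2$. Truncating (1.1) after the $j$th factorial moment gives an error of absolute value at least $e^{\Omega(n)}$. In particular, this holds whenever $|\mu|\ll n^{1/3}$.*

*Proof.* For $\xi\ge1$ we have $\sum_{i\le j}(-1)^i\binom\xi i=(-1)^j\binom{\xi-1}j$. So the absolute error is $\mathbb E\big[\binom{\xi-1}j;\,\xi\ge1\big]$. This is at least $\Omega(\mathbb E\,\xi(\xi-1))-O(1)$, and Theorem 4 applies. ∎

## 5 Conclusions and open problems

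The number of minimal contradictions has two transitions at which the limiting probability of satisfiability is continuous. Its second moment explodes at density $0.965\ldots$, where almost all formulae are satisfiable. Its mean explodes at $\mu=-2^{-1/3}$, where the correction to the $1/t$ tail changes sign.

We have determined the coefficient of that correction only up to constant factors.

**Problem 1.** For fixed $\mu$ and $1\ll\log t\ll n^{1/3}$, can $\kappa$ in Theorem 2 be taken to converge? If so, what is its limit?

The same gap remains between the constants in Theorem 3.

**Problem 2.** Let $c_s$ be the supremum of the densities at which $\mathbb E\,\xi^s$ stays bounded. Does $(1-c_s)/(s-1)^2$ converge as $s\downarrow1$?

## References

[1] H. Abbasizanjani and O. Kullmann. The classification of minimally unsatisfiable 2-CNFs – a fundamental study. arXiv:2003.03639, version of April 2026.

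[2] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *Proc. FOCS*, 2008.

[3] B. Aspvall, M. F. Plass and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inform. Process. Lett.* 8, 1979.

[4] B. Bollobás, C. Borgs, J. T. Chayes, J. H. Kim and D. B. Wilson. The scaling window of the 2-SAT transition. *Random Structures Algorithms* 18, 2001.

[5] M. Coulson. The critical window in random digraphs. arXiv:1905.00624.

[6] S. Dovgal. The birth of the contradictory component in random 2-SAT. arXiv:1904.10266.

[7] S. Dovgal, É. de Panafieu and V. Ravelomanana. Exact enumeration of satisfiable 2-SAT formulae. arXiv:2108.08067.

[8] J. H. Kim. Finding cores of random 2-SAT formulae via Poisson cloning. Preprint, 2008.

[9] E. Marinari and G. Semerjian. On the number of circuits in random graphs. *J. Stat. Mech.*, 2006.

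[10] X. Pérez-Giménez and N. Wormald. Asymptotic enumeration of strongly connected digraphs by vertices and edges. *Random Structures Algorithms* 43, 2013.

[11] V. Ravelomanana. Inside the critical window of random 2-SAT. arXiv:2612.39208.
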